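\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Erl}{\operatorname{Erl}}
\allowdisplaybreaks
\begin{document}

\title{``Come back in turn'': Optimal work conserving deferrals in the Erlang loss system with unlimited patience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the deferral model of Kagrecha and Nair, a job that finds all servers of an M/M/$K$/$K$ system busy may be told, once, to return at a specified time. Their DSRT policy spaces these returns evenly. We ask whether an operator who adapts the return times to the observed congestion can do better.

For work conserving policies, the answer is no once the limits on deferral times and on the number of deferred jobs are lifted. For every $K$ and every load, a scalar fixed point equation defines a number $P^*$ that bounds the blocking probability of all such policies from below. DSRT, with the right spacing and room for $D>K+1$ deferred jobs, comes within $K/(D-K-1)$ of $P^*$. At offered load $K+\beta\sqrt K$, we find the exact asymptotics of $P^*$, whose order is $K^{-1}$, $K^{-2/3}$ or $K^{-1/2}$ according as $\beta$ is negative, zero or positive. When jobs may be deferred repeatedly and the offered load is below $K$, we also determine how many return trips per job are needed to serve everyone.
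\end{abstract}

\section{Introduction}

A facility with no waiting room can still ask a customer to come back. Kagrecha and Nair~\cite{KN} added this option to the Erlang~B model. A job that finds every server busy is given a rearrival time, and is lost if every server is busy at that time too. They proposed the policy of deterministically spaced rearrival times (DSRT), which books each deferred job a fixed time $x$ after the previous one. They computed its blocking probability, and found numerically that it beats two state-independent rules.

DSRT leaves much of the operator's information unused. For as long as any job is deferred, it feeds the servers a periodic stream, whatever the congestion has been. Yet the operator knows the occupancy exactly whenever it makes a booking, and may place the booking so close to the present that this knowledge still matters. It could leave gaps in its calendar and decide later how to fill them. What is this freedom worth?

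We show that, with patient customers and under work conservation, it is worth nothing. Our main result (Theorem~\ref{thm:main}) determines the infimum $P^*$ of the blocking probability over all history-dependent deferral policies, for every number of servers and every load. DSRT with an explicit spacing approaches $P^*$ as the deferral constraints are relaxed. Under finite constraints $P^*$ remains a lower bound, and we bound the distance of DSRT from it.

The reason is that the operator's control is one-sided. It acts only when the system is full, and a new booking can only bring the $j$th rearrival forward. We prove that any small advance of a rearrival that pays when the system is full would have paid in every other state as well. The main difficulty is to pass from this local fact to a global one without a convexity assumption. We do so by showing that the cost of a schedule is convex and submodular near each of its constrained stationary points.

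Two consequences follow. First, we obtain the asymptotics of $P^*$ in the Halfin--Whitt regime (Theorem~\ref{thm:hw}). For unlimited patience, this settles the questions raised in~\cite{KN} about lower bounds and about beating the $1/\sqrt K$ scaling of the Erlang formula. Second, we find the least rate of rearrivals needed to serve all jobs when repeated deferrals are allowed (Theorem~\ref{thm:repeat}).

Section~\ref{sec:model} sets up the model. Section~\ref{sec:one} treats one deferral per job, and Section~\ref{sec:repeat} treats repeated deferrals.

\textit{Related literature}: The closest work is~\cite{KN}, which evaluates particular policies but proves no optimality result. The benefit of regular input is classical for streams chosen without feedback. Bene\v{s}~\cite{Benes} showed that constant interarrival times minimize loss among renewal inputs to exponential servers. Hajek~\cite{Hajek} and Altman, Gaujal and Hordijk~\cite{AGH} used multimodularity to prove the optimality of regular sequences in open-loop control. Our comparison class contains streams that react to the system they feed. Constant orders are asymptotically optimal in lost-sales inventory models with long lead times~\cite{Goldberg}, but there the lead time is imposed, whereas our operator may make it as short as it likes.

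In work on retrials, Elcan~\cite{Elcan} and Hassin and Haviv~\cite{HH} optimize the retrial rate for one server. Coffman, Gilbert and Kogan~\cite{CGK} study when an individual caller should space redials evenly. Our fixed point equation is an analogue, for a periodic stream, of Cohen's equation for slow retrials. The Halfin--Whitt limit of Cohen's equation~\cite{AJL,JL} supplies the constant in our underloaded case. Loss systems with mixed renewal and Poisson input were analysed by Kuczura~\cite{Kuczura}.

\section{Model and Preliminaries}
\label{sec:model}

There are $K\ge1$ servers. \emph{Fresh} jobs arrive as a Poisson process of rate $\lambda>0$, and service times are exponential with rate $\mu>0$. Let $X(t)\in[K]=\{0,\dots,K\}$ be the right-continuous number of busy servers. The system is \emph{full} when $X(t)=K$. As in~\cite{KN}, we assume \emph{work conservation} throughout: a job that finds a free server is admitted.

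A \emph{deferral policy} takes each fresh job that finds the system full, and either drops it or gives it an irrevocable rearrival time strictly in the future. The decision may use the whole history and independent randomization, but not future arrivals or residual service times. A rearrival that finds the system full is dropped. Deferral times are at most $\hat T$, and at most $\hat D$ jobs may be pending. We allow both limits to be infinite.

Over $(0,H]$, let $N(H)$ count the rearrivals, $R(H)$ the rearrivals that find the system full, and $F(H)$ the fresh jobs that find it full. Then $U=F+R-N$ counts the jobs that have arrived but have not been admitted. The blocking probability is
\[
P_B=\liminf_{H\to\infty}\frac{\E U(H)}{\lambda H}.
\]
If $\hat T$ or $\hat D$ is finite, this is the usual fraction of jobs dropped. Otherwise it also charges a policy for a backlog that grows linearly. We start the system full, with no job pending. This is harmless, since the time to fill it has finite mean and nothing can be deferred before then.

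We also use a larger class of controls. A \emph{booking scheme} adds future rearrivals at stopping times at which the system is full, whether or not there is a job to defer. We require that these times be almost surely locally finite and that $\E N(H)<\infty$. Every deferral policy is a booking scheme with $N\le F$.

Functions on $[K]$ are column vectors and laws are row vectors. Write $\Delta f(k)=f(k+1)-f(k)$, let $\one_K$ be the indicator of $K$, and let $\delta_k$ be the unit mass at $k$. A rearrival acts by the matrix $A$, and between rearrivals $X$ has generator $Q$, where
\begin{align*}
Af(k)&=f(\min(k+1,K)),\\
Qf(k)&=\lambda(A-I)f(k)-k\mu\,\Delta f(k-1).
\end{align*}
Direct calculation gives
\begin{equation}\label{eq:comm}
(QA-AQ)f(k)=\begin{cases}\mu\,\Delta f(k),&k<K,\\ K\mu\,\Delta f(K-1),&k=K.\end{cases}
\end{equation}

In the \emph{basic coupling}, two copies start from $k+1$ and $k$ and receive the same fresh arrivals and rearrivals. They differ by one job until that job completes, or until an arrival of either kind finds only the larger copy full. From then on they agree. In particular, $A$ and $e^{Qt}$ preserve nondecreasing functions.

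Let $B_k$ be the Erlang formula for $k$ servers at load $\lambda/\mu$, and let $B=B_K$. Define $h$ by $h(0)=0$ and $\Delta h(k)=B/B_k$; these are the shadow prices of Krishnan and Ott~\cite{KO}. The recursion $1/B_k=1+k\mu/(\lambda B_{k-1})$ gives $Qh=-\lambda(\one_K-B)$. For a weight $\alpha\in(0,1]$, we charge a rearrival that finds $k$ busy servers the \emph{cost} $c(k)$, where
\[
c=\one_K+\alpha(A-I)h.
\]
The function $c$ is nondecreasing, with values in $(0,1]$. If $C(H)$ is the total cost up to time $H$, Dynkin's formula gives
\begin{multline}\label{eq:dynkin}
\E[R(H)+\alpha F(H)]=\E C(H)+\alpha\lambda BH\\
+\alpha\,\E[h(X(0))-h(X(H))].
\end{multline}

\section{One Deferral per Job}
\label{sec:one}

\subsection{The Optimal Spacing}

DSRT with spacing $x$ books a job $x$ time units after the last pending rearrival, or $x$ time units ahead if none is pending. It drops the job if $D=\min(\hat D,\lfloor\hat T/x\rfloor)$ jobs are already pending.

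While its backlog lasts, DSRT behaves as the \emph{periodic system}, in which a rearrival occurs every $x$ time units forever. Let $\pi^x$ be the stationary law of the positive stochastic matrix $Ae^{Qx}$, and put
\[
q^x=\frac1x\int_0^x\pi^xAe^{Qt}\,dt.
\]
In steady state, a rearrival finds the periodic system full with probability $b(x)=\pi^x(K)$, and a fresh job does so with probability $p(x)=q^x(K)$. Both are analytic in $x>0$. By~\eqref{eq:dynkin}, the cost per rearrival is
\begin{equation}\label{eq:kappa}
\kappa(x):=\pi^xc=b(x)+\alpha\lambda x\,(p(x)-B).
\end{equation}
Since $c\ge\one_K$, this also shows that $p(x)\ge B$.

The optimal spacing is the one at which, on average, one fresh job is turned away per period.

\begin{theorem}\label{thm:main}
The equation $\lambda x\,p(x)=1$ has a unique solution $x^*>0$. Let $P^*=p(x^*)\,b(x^*)$.

(i) For all $\hat T,\hat D\le\infty$, every work conserving deferral policy satisfies $\E U(H)\ge\lambda P^*H-K$ for all $H>0$. Hence $P_B\ge P^*$.

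(ii) If $K+1<D<\infty$, then DSRT with spacing $x^*$ satisfies
\[
P_B\le P^*+\frac{K}{D-K-1}.
\]
\end{theorem}

Part (i) rests on the following comparison. At a given rearrival rate, the periodic stream minimizes both the failed rearrivals and the total of failed attempts, even against schemes that use feedback.

\begin{theorem}\label{thm:compare}
For any booking scheme and any $H>0$, put $x=H/(\E N(H)+K)$. Then
\begin{align*}
\E R(H)&\ge H\,b(x)/x-K,\\
\E[F(H)+R(H)]&\ge H\,\bigl(\lambda p(x)+b(x)/x\bigr)-K.
\end{align*}
\end{theorem}

We first work out what Theorem~\ref{thm:main} says for one server, and then prove both theorems for all $K$.

\subsection{Single-Server System}

Let $K=1$ and $\rho=\lambda/\mu$. A busy server is also busy $t$ time units later with probability $(\rho+e^{-(\lambda+\mu)t})/(1+\rho)$. Every rearrival leaves the server busy. So $b(x)$ is the value of this function at $x$, and $p(x)$ is its average over $[0,x]$. With $y=(\lambda+\mu)x^*$, Theorem~\ref{thm:main} becomes
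\begin{equation}\label{eq:single}
\rho^2y+\rho(1-e^{-y})=(1+\rho)^2,\qquad P^*=\frac{\rho+e^{-y}}{\rho y}.
\end{equation}
Here the cost of a fixed schedule is obtained by summing one convex function over its gaps, which explains why equal gaps do well. For $K\ge2$ a rearrival no longer resets the system, and the cost does not separate in this way.

\subsection{Multiple-Server System}

Consider a system that is full at time $u_0$ and has rearrivals at fixed times $\bu=(u_1,\dots,u_n)$, with gaps $g_j=u_j-u_{j-1}\ge0$. Simultaneous rearrivals are handled one after another. Rearrival $j$ sees the law
\[
\pi_j=\delta_Ke^{Qg_1}Ae^{Qg_2}\cdots Ae^{Qg_j}.
\]
This expression is smooth in $(u_0,\bu)\in\mathbb R^{n+1}$. We write $\partial_i=\partial/\partial u_i$.

\subsubsection{The law seen by a rearrival}

For a possibly signed row vector $\nu$, let $\bar\nu(k)=\sum_{l\ge k}\nu(l)$. Write $\nu\preceq\nu'$ if
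\[
\omega_{kl}:=\bar\nu(k)\bar\nu'(l)-\bar\nu(l)\bar\nu'(k)\ge0\quad\text{for all }k<l.
\]
For laws this is the hazard rate order, which implies the usual stochastic order. Every law satisfies $\nu\preceq\delta_K$. We call a law \emph{IFR} (increasing failure rate) if $\nu(K)>0$ and $\nu(k)/\bar\nu(k)$ is nondecreasing. Part (a) below is a form of the total positivity of birth and death chains~\cite{KM}.

\begin{lemma}\label{lem:order}
(a) Multiplying both vectors by $A$, or by $e^{Qt}$ with $t\ge0$, preserves $\nu\preceq\nu'$.

(b) If $\nu$ is a law with $\nu(K)>0$ and $\nu\preceq\nu'$, then $\nu'\le\theta\nu$ entrywise, where $\theta=\nu'(K)/\nu(K)$.

(c) Both $A$ and $e^{Qt}$ map IFR laws to IFR laws.
\end{lemma}

\begin{IEEEproof}
We use the fact that a linear differential system with nonnegative off-diagonal coefficients and nonnegative forcing preserves nonnegativity.

(a) The matrix $A$ replaces $\bar\nu(k)$ by $\bar\nu(\max(k-1,0))$, so it preserves the relation. Under $e^{Qt}$, the entry $\bar\nu(0)$ is constant and, for $1\le k\le K$,
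\begin{equation}\label{eq:tails}
\tfrac{d}{dt}\bar\nu(k)=\lambda\bar\nu(k-1)-(\lambda+k\mu)\bar\nu(k)+k\mu\bar\nu(k+1).
\end{equation}
So $\dot\omega_{kl}$ is a multiple of $\omega_{kl}$ plus a nonnegative combination of $\omega_{k\pm1,l}$ and $\omega_{k,l\pm1}$. Terms with equal or out-of-range indices vanish, and the claim follows.

(b) The ratio $\varrho=\bar\nu'/\bar\nu$ is nondecreasing. For $k<K$,
\[
\nu'(k)=\varrho(k)\bar\nu(k)-\varrho(k+1)\bar\nu(k+1)\le\varrho(k)\nu(k),
\]
and $\varrho(k)\le\varrho(K)=\theta$.

(c) Put $z_k=\bar\nu(k)/\bar\nu(k-1)\in(0,1]$ for $1\le k\le K$, with $z_0=1$ and $z_{K+1}=0$. Let $\zeta_k=z_k-z_{k+1}$. Then $\zeta_0,\zeta_K\ge0$ always, and IFR means that $\zeta_k\ge0$ for $1\le k<K$. The matrix $A$ sends $(z_1,\dots,z_K)$ to $(1,z_1,\dots,z_{K-1})$, which preserves this property. Under $e^{Qt}$, \eqref{eq:tails} gives
\[
\dot z_k=\lambda\zeta_{k-1}/z_{k-1}-k\mu z_k\zeta_k-\mu z_k(1-z_k).
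\]
Hence, for $1\le k<K$,
\begin{multline*}
\dot\zeta_k=\frac{\lambda}{z_{k-1}}\zeta_{k-1}+(k+1)\mu z_{k+1}\zeta_{k+1}\\
-\Bigl[\frac{\lambda}{z_k}+k\mu z_k+\mu(1-z_k-z_{k+1})\Bigr]\zeta_k,
\end{multline*}
and nonnegativity is preserved.
\end{IEEEproof}

The next lemma says that delaying one rearrival raises the laws seen by the later ones.

\begin{lemma}\label{lem:delay}
If all gaps are positive and $0\le i<j\le n$, then $\pi_j\preceq\partial_i\pi_j$. Moreover $\partial_i\pi_j(K)>0$, unless $K=1$ and $j>i+1$, in which case $\partial_i\pi_j$ vanishes identically.
\end{lemma}

\begin{IEEEproof}
We have $\pi_j=\nu M$ and $\partial_i\pi_j=\sigma M$, where $M=e^{Qg_{i+1}}A\cdots Ae^{Qg_j}$ and $\nu,\sigma$ are as follows. For $i=0$, we take $\nu=\delta_K$ and $\sigma=-\delta_KQ$, so that $\bar\sigma(l)=K\mu\one_K(l)$. For $i\ge1$, we take $\nu=\pi_iA$ and $\sigma=\pi_i(QA-AQ)$. Then $\bar\sigma(0)=0$ and, by~\eqref{eq:comm},
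\[
\frac{\bar\sigma(l)}{\bar\nu(l)}=\frac{\mu\pi_i(l-1)+K\mu\pi_i(K)\one_K(l)}{\bar\pi_i(l-1)},\qquad l\ge1.
\]
This is nondecreasing, since $\pi_i$ is IFR by Lemma~\ref{lem:order}(c). In both cases $\nu\preceq\sigma$, and Lemma~\ref{lem:order}(a) gives the first claim.

The tails of $\sigma$ are nonnegative and $\bar\sigma(K)>0$. The system~\eqref{eq:tails} is irreducible on $\{1,\dots,K\}$, so a factor $e^{Qg}$ makes all these tails positive. If $K\ge2$, the next factor $A$ leaves the $K$th tail positive, and we can repeat. If $K=1$, then $\pi_j$ depends only on $g_j$.
\end{IEEEproof}

We record two consequences for the periodic system. First, $b$ is nonincreasing: take $u_i=(i-j)x$ and let $j\to\infty$. Second, translation invariance gives $\sum_{i<j}\partial_i\pi_j=-\pi_jQ$, so $\pi_j\preceq-\pi_jQ$. Take gaps $x,\dots,x,t$ and let $j\to\infty$. Then $\nu_t=\pi^xAe^{Qt}$ satisfies $\nu_t\preceq-\nu_tQ$. That is, $-\frac{d}{dt}\log\bar\nu_t(k)$ is nondecreasing in $k$, starting from zero. Since $\nu_x=\pi^x$, we obtain
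\begin{gather}
\nu_{t'}\preceq\nu_t\quad\text{for }0\le t\le t',\label{eq:decay}\\
\pi^xQf\le0\quad\text{for nondecreasing }f.\label{eq:drift}
\end{gather}

\subsubsection{The cost of a fixed schedule}

Let $v_j(k)$ be the expected cost of rearrivals $j+1,\dots,n$, given $k$ busy servers just after rearrival $j$ (at time $u_0$, if $j=0$). Thus $v_n=0$ and $v_{j-1}=e^{Qg_j}(c+Av_j)$. Write $V(u_0,\bu)=v_0$ and $L(u_0,\bu)=v_0(K)$. For $j\ge1$, differentiation gives
\begin{equation}\label{eq:grad}
\partial_jL=\pi_jG_j,\qquad G_j=Q(c+Av_j)-AQv_j.
\end{equation}
The function $G_j$ depends only on the gaps after $u_j$. The same formula holds from any other initial law, with $\pi_j$ changed accordingly.

\begin{lemma}\label{lem:sign}
We have $0\le\Delta v_j\le1$ for $0\le j\le n$. For $j\ge1$, we have $G_j(k)>0$ whenever $k<K$. Further, $G_j(K)=0$ if $j<n$ and $g_{j+1}=0$, and $G_j(K)<0$ otherwise.
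\end{lemma}

\begin{IEEEproof}
As $c$ is nondecreasing, so is $v_j$. Put $w=v_j+\alpha h$ and $\psi=\Delta w$, so that $\psi>\Delta v_j\ge0$. Letting $H\to\infty$ in~\eqref{eq:dynkin} shows that $\psi(k)$ is the expected difference in $R+\alpha F$ between the two copies of the basic coupling. This difference is $0$, $\alpha$ or $1$, so $\psi\le1$. If the next rearrival is immediate, then $\psi(K-1)=1$. Otherwise the extra job may complete first, and $\psi(K-1)<1$.

Since $c+Av_j=\one_K+Aw-\alpha h$, we have
\[
G_j=Q\one_K+(QA-AQ)w+\alpha(A-I)Qh.
\]
By~\eqref{eq:comm} and $Qh=-\lambda(\one_K-B)$,
\[
G_j(k)=\begin{cases}
\mu\psi(k),&k<K-1,\\
\mu\psi(K-1)+(1-\alpha)\lambda,&k=K-1,\\
-K\mu(1-\psi(K-1)),&k=K.
\end{cases}
\]
The signs follow.
\end{IEEEproof}

Lemmas~\ref{lem:order}(b) and~\ref{lem:sign} give a single crossing inequality of the kind used by Karlin and Rubin~\cite{KR}. For a law $\nu$ with $\nu(K)>0$,
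\begin{equation}\label{eq:cross}
\nu\preceq\nu'\quad\Longrightarrow\quad\nu'G_j\le\frac{\nu'(K)}{\nu(K)}\,\nu G_j.
\end{equation}

\subsubsection{Bringing rearrivals forward}

Given $s<t_1\le\dots\le t_n$, let
\[
\mathcal P(s,\bt)=\{\bu:\ s\le u_1\le\dots\le u_n,\ \bu\le\bt\},
\]
and let $L^*(s,\bt)$ be the minimum of $L(s,\cdot)$ over this polytope. Call a point $\bu$ of the polytope \emph{stationary} if $\nabla_{\bu}L\cdot(\bu'-\bu)\ge0$ for all $\bu'\in\mathcal P(s,\bt)$.

\begin{lemma}\label{lem:unique}
There is exactly one stationary point $\bu(s)$, which is therefore the unique minimizer. Its gaps are positive, and $\partial_jL=0$ there whenever $u_j(s)<t_j$. The map $s\mapsto\bu(s)$ is continuous and nondecreasing for $s<t_1$.
\end{lemma}

\begin{IEEEproof}
Let $\bu$ be stationary.

\emph{The gaps are positive.} If $u_1=s$, let $j$ be the last index with $u_j=s$. Then $\pi_j=\delta_K$, so $\partial_jL=G_j(K)<0$. But $u_j$ can be increased, a contradiction. If some later gap vanishes, let $j\ge1$ be the first index with $u_j=u_{j+1}$. Then $g_j>0$, so $\pi_j$ has full support, and Lemma~\ref{lem:sign} gives $\partial_jL>0$. But $u_j$ can be decreased, again a contradiction. It follows that $\partial_jL\le0$ for every $j\ge1$, with equality if $u_j<t_j$.

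\emph{The Hessian at $\bu$.} For $0\le i<j$, put $\theta=\partial_i\pi_j(K)/\pi_j(K)$. By~\eqref{eq:grad},
\[
\partial_i\partial_jL=\theta\,\partial_jL-(\theta\pi_j-\partial_i\pi_j)G_j.
\]
By Lemmas~\ref{lem:order}(b) and~\ref{lem:delay}, the vector $\theta\pi_j-\partial_i\pi_j$ is nonnegative, vanishes at $K$, and has total mass $\theta$. Thus $\partial_i\partial_jL<0$ at $(s,\bu)$, except when $K=1$ and $j>i+1$, in which case it vanishes identically. So $L$ is submodular on a box around $(s,\bu)$. By translation invariance, the rows of the Hessian in $(u_0,\dots,u_n)$ sum to zero. Its quadratic form is therefore
\[
\sum_{0\le i<j\le n}|\partial_i\partial_jL|\,(\xi_i-\xi_j)^2.
\]
Setting $\xi_0=0$ shows that the Hessian in $\bu$ is positive definite.

\emph{Uniqueness.} Let $\Psi(\bu)$ be the Euclidean projection of $\bu-\epsilon\nabla_{\bu}L$ onto $\mathcal P(s,\bt)$. Choose $\epsilon>0$ so that $1/\epsilon$ bounds the norm of the Hessian on the polytope. The map $\Psi$ is continuous, its fixed points are the stationary points, and
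\[
L(s,\Psi(\bu))\le L(s,\bu)-|\Psi(\bu)-\bu|^2/(2\epsilon).
\]
Hence every limit point of an orbit of $\Psi$ is stationary. By positive definiteness, $\Psi$ is a contraction near each stationary point. So every orbit converges, and the basins of attraction are disjoint, relatively open sets that cover the polytope. As the polytope is connected, there is only one basin.

\emph{Dependence on $s$.} Continuity follows from compactness and uniqueness. For monotonicity we apply Topkis's argument~\cite{Topkis} locally. Let $s<s'$ be close to a given $s_0$, and put $\bu=\bu(s)$ and $\bu'=\bu(s')$. Submodularity near $(s_0,\bu(s_0))$ gives
\[
L(s,\bu\wedge\bu')+L(s',\bu\vee\bu')\le L(s,\bu)+L(s',\bu').
\]
Both schedules on the left are feasible, so uniqueness gives $\bu\le\bu'$. A locally nondecreasing function on an interval is nondecreasing.
\end{IEEEproof}

We can now show that nothing is gained by waiting to observe the system.

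\begin{lemma}\label{lem:feedback}
Let the system be full at time $0$, with $n$ rearrivals pending at positive times $\bt$. Suppose that the operator revises the schedule at almost surely finitely many stopping times, at each of which the system is full. Each revision replaces the pending times by times that are componentwise no later and still strictly in the future. Then the expected total cost is at least $L^*(0,\bt)$.
\end{lemma}

\begin{IEEEproof}
First run the system with $\bt$ unrevised. Let $\bt^s$ list the entries of $\bt$ strictly after $s$, and let $\bu(s)$ be the minimizer over $\mathcal P(s,\bt^s)$. Put $W_s=V(s,\bu(s))$, with $W_s=0$ if nothing is pending. Thus $W_s(k)$ is the cost, from state $k$, of the schedule that would be best from state $K$. We claim that the bounded right-continuous process
\[
M(s)=C(s)+W_s(X(s))
\]
is a submartingale.

Let $s\le\tau\le s'<t_1$, and fix $k$. By~\eqref{eq:grad}, $\partial_jV(s,\bu(\tau))(k)=\tilde\pi_jG_j$, where $\tilde\pi_j$ is the law seen by rearrival $j$ of $\bu(\tau)$ when the law at time $\tau$ is $\delta_ke^{Q(\tau-s)}$. Let $\pi_j$ be the corresponding law when the system is full at time $\tau$. Both have full support, and $\tilde\pi_j\preceq\pi_j$ by Lemma~\ref{lem:order}(a). If $u_j(\tau)<t_j$, then $\pi_jG_j=0$, so~\eqref{eq:cross} gives $\tilde\pi_jG_j\ge0$. Each $u_j(\cdot)$ is continuous and nondecreasing, and is constant once it reaches $t_j$. The Stieltjes chain rule therefore yields
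\begin{align*}
e^{Q(s'-s)}W_{s'}-W_s&=V(s,\bu(s'))-V(s,\bu(s))\\
&=\sum_{j=1}^n\int_s^{s'}\partial_jV(s,\bu(\tau))\,du_j(\tau)\ge0.
\end{align*}
This proves the claim on $[0,t_1)$.

Suppose that exactly $m$ entries of $\bt$ equal $t_1$. As $s\uparrow t_1$, the schedule $\bu(s)$ converges to a minimizer of $L(t_1,\cdot)$ over the limiting polytope. On that polytope the first $m$ rearrivals occur at $t_1$, cost one each, and leave the system full. So the limit consists of $m$ copies of $t_1$ followed by $\bu(t_1)$. Consequently
\[
W_{t_1-}=c+Ac+\dots+A^{m-1}c+A^mW_{t_1},
\]
and $M$ almost surely does not jump at $t_1$. The same argument applies to each later interval, which proves the claim.

Now let $\tau$ be the time of the first revision, or $t_n$ if there is none. At time $\tau$ the system is full or nothing is pending. Optional stopping gives
\[
L^*(0,\bt)\le\E[C(\tau)+L^*(\tau,\bt^\tau)].
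\]
A revision shrinks the polytope, so it cannot decrease $L^*$. If the number of revisions is bounded, the lemma follows by induction on the bound, conditioning on the history at $\tau$. The general case follows by truncation and bounded convergence, since the total cost is at most $n$.
\end{IEEEproof}

\subsubsection{Comparison with equal spacing}

\begin{lemma}\label{lem:equal}
If $0\le u_1\le\dots\le u_n\le nx$, then $L(0,\bu)\ge n\kappa(x)-K$.
\end{lemma}

\begin{IEEEproof}
Consider first the schedule $\bt=(x,2x,\dots,nx)$. Put $f_j=c+Av_j=\sum_{m=0}^{n-j}(Ae^{Qx})^mc$ and $f_{n+1}=0$. Since $v_j=e^{Qx}f_{j+1}$ and $\pi^xAe^{Qx}=\pi^x$,
\[
\pi^xG_j=\pi^xQ(f_j-f_{j+1})=\pi^xQ(Ae^{Qx})^{n-j}c\le0
\]
by~\eqref{eq:drift}. Also $\pi^xA\preceq\delta_K$, so $\pi^x\preceq\pi_j$. Now~\eqref{eq:cross} gives $\partial_jL\le0$ for all $j\ge1$. Thus $\bt$ is stationary in $\mathcal P(0,\bt)$, and by Lemma~\ref{lem:unique} it is the minimizer. Its cost is $\sum_j\pi_jc\ge n\kappa(x)$.

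For a general $\bu$, we rotate the gaps as in the cycle lemma~\cite{DM}. Choose $m\in[n]$ to maximize $u_m-mx$, where $u_0=0$. Let $g'=(g_1,\dots,g_m)$ and $g''=(g_{m+1},\dots,g_n)$. The $j$th partial sum of the concatenation $g''g'$ is at most $jx$, so the rotated schedule lies in $\mathcal P(0,\bt)$. Regard $L$ as a function of the gaps. By Lemma~\ref{lem:sign}, starting a block of gaps from an arbitrary state, instead of from $K$, lowers its cost by between $0$ and $K$. Hence
\[
L(g'g'')\ge L(g')+L(g'')-K\ge L(g''g')-K,
\]
and the right side is at least $n\kappa(x)-K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:compare}]
Run $m$ independent copies of the scheme on consecutive intervals of length $H$. Discard the bookings that a copy makes beyond its own interval. Book $K$ extra rearrivals in advance at the end of each interval, so that the next copy starts full. The resulting number $N_m$ of rearrivals is a sum of $m$ independent, identically distributed variables with mean $H/x$. Their expected cost is at most $m(\E C(H)+K)$.

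Put $n=\lceil mH/x\rceil$, and book $n$ further rearrivals in advance at time $mH$. Follow only the earliest $n$ rearrivals. Each new booking leaves their times componentwise no later, and all these times are at most $mH\le nx$. Lemmas~\ref{lem:feedback} and~\ref{lem:equal}, with $0\le c\le1$, give
\[
m(\E C(H)+K)+\E(n-N_m)^+\ge n\kappa(x)-K.
\]
Divide by $m$ and apply the law of large numbers to obtain $\E C(H)\ge H\kappa(x)/x-K$. The last term of~\eqref{eq:dynkin} is nonnegative because the system starts full. Using~\eqref{eq:kappa},
\[
\E[R(H)+\alpha F(H)]\ge H\bigl(b(x)/x+\alpha\lambda p(x)\bigr)-K.
\]
The two claims follow on letting $\alpha\downarrow0$ and on taking $\alpha=1$.
\end{IEEEproof}

\subsubsection{The optimal blocking probability}

Frequent rearrivals fail too often, while infrequent ones leave too many fresh jobs without a second attempt. The two effects are measured by
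\[
\ell_0(x)=\frac{b(x)}{x},\qquad\ell_1(x)=\lambda p(x)-\frac{1-b(x)}{x}.
\]
With $x$ as in Theorem~\ref{thm:compare}, we have $\E N(H)=H/x-K$. So every booking scheme satisfies
\begin{equation}\label{eq:two}
\E R(H)\ge H\ell_0(x)-K,\qquad\E U(H)\ge H\ell_1(x).
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
Since $b$ is positive and nonincreasing, $\ell_0$ is strictly decreasing. To see that $\ell_1$ is nondecreasing, take $\alpha=1$, so that
\begin{equation}\label{eq:ell1}
\ell_1(x)=\lambda B-(1-\kappa(x))/x.
\end{equation}
Let $x'<x$ and $n=\lceil mx/x'\rceil$. Apply Lemma~\ref{lem:equal}, with spacing $x'$, to $m$ rearrivals spaced $x$ apart followed by $n-m$ more at time $mx$. This gives
\[
n\kappa(x')-K\le m\kappa(x)+o(m)+n-m.
\]
Letting $m\to\infty$ yields $\ell_1(x')\le\ell_1(x)$.

It follows that $\ell_1(x)-\ell_0(x)=\lambda p(x)-1/x$ is strictly increasing. As $B\le p\le1$, it has a unique zero $x^*$, which lies in $[1/\lambda,1/(\lambda B)]$. At this point $\ell_0=\ell_1=\lambda P^*$.

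For a deferral policy, $N\le F$ and so $U\ge R$. The claim follows from the first bound in~\eqref{eq:two} if $x\le x^*$, and from the second if $x\ge x^*$.
\end{IEEEproof}

For the upper bound, start the periodic system with $k$ busy servers and time $\vartheta\in[0,x]$ until the next rearrival. Counting $F$ and $R$ up to the $m$th rearrival, define
\begin{align*}
\phi(k,\vartheta)&=\lim_{m\to\infty}\bigl(\E F-m\lambda xp(x)\bigr),\\
\chi(k,\vartheta)&=\lim_{m\to\infty}\bigl(\E R-mb(x)\bigr).
\end{align*}
The limits exist because the powers of $Ae^{Qx}$ converge geometrically. By the basic coupling, $\Delta\phi\ge0$, $\Delta\chi\ge0$ and $\Delta\phi+\Delta\chi\le1$, with differences taken in $k$. By the Markov property, the processes
\begin{equation}\label{eq:mart}
F-\lambda xp(x)N+\phi(X,\vartheta),\qquad R-b(x)N+\chi(X,\vartheta)
\end{equation}
are martingales, where $\vartheta$ is reset to $x$ at each rearrival.

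\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $x=x^*$. DSRT regenerates whenever it defers a job with none pending. Measure time and all counts from just after such an instant. Let $d$ be the number of pending jobs, and let $J$ count the fresh jobs dropped, so that $d=1+F-J-N$. Let $\tau$ be the first time that $d=0$. It has finite mean, since any interval of length $Dx$ without fresh arrivals clears the backlog. Up to time $\tau=xN(\tau)$, the servers behave as in the periodic system. No job is dropped in the rest of the cycle.

Apply optional stopping to~\eqref{eq:mart}. Since $X(\tau)\ge1$,
\begin{gather}
\E J(\tau)=1+\phi(K,x)-\E\phi(X(\tau),x)\ge1,\label{eq:J}\\
\E[J(\tau)+R(\tau)]\le K+b(x)\E N(\tau)=K+\lambda P^*\E\tau.\label{eq:JR}
\end{gather}
Let $Z$ be the number of fresh arrivals in the whole cycle, so that $\E Z\ge\lambda\E\tau$. By~\eqref{eq:JR} and the renewal reward theorem, $P_B\le P^*+K/\E Z$. It remains to show that $\E Z\ge D-K-1$.

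From $\phi(K,x)=\E F(x)-1+\E\phi(X(x),x)$ we get $\E F(x)\le K$. Hence, for $0<\vartheta\le x$,
\begin{align*}
\phi(K,x)&=\E F(x-\vartheta)+\E\phi(X(x-\vartheta),\vartheta)\\
&\le K+\phi(K,\vartheta).
\end{align*}
Put $S=d-1+\phi(X,\vartheta)-\phi(K,x)$. Then $S(0)=0$, and $S+J$ is a martingale up to time $\tau$. So $S$ has drift $-\lambda$ when $(X,d)=(K,D)$, and zero drift otherwise. In the former case $S\ge D-K-1$. Moreover, $S$ jumps only at fresh arrivals and service completions, and by at most one. There are at most $Z$ completions in a cycle, since it begins and ends with $K$ jobs in service and one pending. Dynkin's formula for $S^2$ now gives
\[
0\le\E S(\tau)^2\le-2(D-K-1)\,\E J(\tau)+2\,\E Z.
\]
Together with~\eqref{eq:J}, this completes the proof.
\end{IEEEproof}

\subsection{Case Study}

Table~\ref{tab:single} evaluates~\eqref{eq:single}. It also shows the best DSRT policy with one pending job, obtained by optimizing the formula in~\cite[Theorem~1]{KN}. At $\rho=1$, for example, no work conserving policy that defers each job at most once can lose fewer than $34\%$ of the jobs, however patient they are.

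\begin{table}[h]
\centering
\caption{Blocking probabilities and optimal spacing for $K=1$}
\label{tab:single}
\begin{tabular}{c|ccc|c}
$\rho$&Erlang B&Best DSRT, $D=1$&$P^*$&$\mu x^*$\\\hline
0.5&0.333&0.227&0.143&4.67\\
1&0.500&0.428&0.344&1.52\\
2&0.667&0.632&0.590&0.61
\end{tabular}
\end{table}

We turn to large systems, with $\mu=1$. Let $\Erl(\cdot)$ be the $K$-server Erlang formula as a function of the load, and let $\eta$ be the hazard rate of the standard normal law. We use two standard facts. First, $\sqrt K\,\Erl(K+y_K\sqrt K)\to\eta(y)$ whenever $y_K\to y$~\cite{Jagerman}. Second, $\eta(y)-y$ decreases strictly from $\infty$ to $0$ on $\mathbb R$. Thus the equation
\begin{equation}\label{eq:cohen}
a=\eta(\beta+a),
\end{equation}
which also appears in~\cite{AJL,JL}, has a unique solution $a_\beta>0$ if $\beta<0$, and no solution if $\beta\ge0$.

\begin{theorem}\label{thm:hw}
Let $\mu=1$ and $\lambda=K+\beta\sqrt K$, with $\beta$ fixed. As $K\to\infty$,
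\[
P^*\sim\begin{cases}a_\beta^2/K,&\beta<0,\\ K^{-2/3},&\beta=0,\\ \beta/\sqrt K,&\beta>0.\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
Write $\pi,q,b,p$ for the quantities at $x=x^*$, and put $r=1/x=\lambda p$ and $Y=K-X$. By~\eqref{eq:decay}, $\pi\preceq q\preceq\pi A$, and in particular $b\le p$. By~\eqref{eq:ell1}, $pb=P^*\le B\to0$. Let $\varepsilon$ be the stationary law of $Q$. It is a Poisson law conditioned on an event whose probability stays away from zero. Hence $\max_k\varepsilon(k)=O(K^{-1/2})=O(B)$ and $\E_\varepsilon Y^3=O(K^{3/2})$.

\emph{Step 1: $p\sim b\to0$.} Applied to indicators of upper sets, \eqref{eq:drift} gives $\lambda\pi(k-1)\le k\pi(k)$. So $\pi(k)\le b\,\varepsilon(k)/B=O(b)$, uniformly in $k$. The function $f_t=e^{Qt}\one_K$ is nondecreasing, and $\pi f_t\le b$ by~\eqref{eq:decay}. Therefore
\[
\pi Af_t-b\le\sum_{k<K}\pi(k)\Delta f_t(k)\le O(b)\,f_t(K).
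\]
Averaging over $t\in[0,x]$ gives $p-b\le O(b)\,\gamma$, where $\gamma=x^{-1}\int_0^xf_t(K)\,dt\le1$. Thus $p=O(b)$, and so $p\to0$.

In the system without rearrivals, the drift of $Y^2$ is at most $2Y(K-\lambda-Y)+K+\lambda$, which is at most $(K-\lambda)^2/2+K+\lambda=O(K)$. Starting full, we get $\E Y(x)=O(\sqrt{Kx})$. By~\eqref{eq:dynkin} and $\Delta h\le1$, we have $\lambda x\gamma\le\lambda Bx+\E Y(x)$. Hence $\gamma\le B+O(\sqrt p)\to0$, and $p\sim b$.

\emph{Step 2: balance relations.} Equating the rates of up and down crossings in the periodic system gives
\begin{equation}\label{eq:level}
\lambda q(k)+r\pi(k)=(k+1)q(k+1),\qquad k<K.
\end{equation}
By Lemma~\ref{lem:order}(b), $\pi\ge(b/p)q$. So $q$ dominates, in likelihood ratio, the Erlang law with load $\lambda(1+b)$. Next, apply Theorem~\ref{thm:compare} to a Poisson stream of rate $r$ booked at time $0$, and let $H\to\infty$. These two observations give
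\begin{equation}\label{eq:sandwich}
p\ge\Erl(\lambda(1+b)),\qquad b\le\Erl(\lambda(1+p)).
\end{equation}
Put $m=\E_qY$ and $m'=\E_\pi Y$, so that $m\le m'\le m+1$. Summing~\eqref{eq:level} with weights $1$ and $K-k$ gives
\begin{gather}
\lambda P^*=\lambda-K+m,\label{eq:m1}\\
(\lambda-K)m+rm'=K-\E_q[Y(Y+1)].\label{eq:m2}
\end{gather}

\emph{Step 3: the limit.} Along any subsequence, we may pass to a further one on which $\sqrt K\,p\to a\in[0,\infty]$. If $a<\infty$, then Step~1 and~\eqref{eq:sandwich} show that $a$ solves~\eqref{eq:cohen}, so $\beta<0$. If $a=\infty$, then~\eqref{eq:m2} gives $m\le K/(\lambda-K+r)=o(\sqrt K)$. By~\eqref{eq:m1}, $\sqrt K\,P^*\to\beta$, so $\beta\ge0$. This proves the theorem for $\beta\ne0$.

If $\beta=0$, we must have $a=\infty$ and $m=o(\sqrt K)$. As $q$ dominates $\varepsilon$, the Cauchy--Schwarz inequality gives $\E_qY^2\le(m\,\E_\varepsilon Y^3)^{1/2}=o(K)$. Then~\eqref{eq:m2} yields $m'\sim1/p$, and hence $m\sim1/p$. Finally, \eqref{eq:m1} reads $Kpb=m$. Thus $Kp^3\to1$ and $P^*\sim K^{-2/3}$.
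\end{IEEEproof}

By Theorem~\ref{thm:main}, these asymptotics are lower bounds under all deferral constraints, and DSRT attains them if $D/K^2\to\infty$. We do not claim that so large a $D$ is necessary.

\section{Repeated Deferrals}
\label{sec:repeat}

We now relax the model. Let $\hat T=\hat D=\infty$, and allow a rearrival that finds the system full to be deferred again. If $\lambda<K\mu$, no job need be lost, and the natural objective is the number of return trips. Such policies still make bookings only when the system is full. They include every M/M/$K$/$K$ retrial queue with independent positive retrial times, whatever their distribution. DSRT extends to this setting by treating a failed rearrival as a new deferral.

Admissions balance completions in the periodic system, so $\ell_1(x)=\lambda-\mu\sum_kkq^x(k)$. That system is full whenever no service has ended in the last $Kx$ time units. Hence $\ell_1(x)\to\lambda-K\mu<0$ as $x\downarrow0$. By~\eqref{eq:ell1}, $\ell_1(x)\to\lambda B>0$ as $x\to\infty$. Being analytic, nondecreasing and nonconstant, $\ell_1$ is strictly increasing. It therefore has a unique zero $x^\circ$, which solves
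\[
\lambda x\,p(x)+b(x)=1.
\]

\begin{theorem}\label{thm:repeat}
Let $\lambda<K\mu$. Every work conserving policy with repeated deferrals and $\E U(H)=o(H)$ satisfies
\[
\liminf_{H\to\infty}\frac{\E N(H)}{\lambda H}\ge\frac1{\lambda x^\circ}.
\]
For each $x<x^\circ$, DSRT with spacing $x$ and no deferral limits serves every job, clears its backlog in finite mean time, and uses at most $1/(\lambda x)$ rearrivals per job in the long run.
\end{theorem}

\begin{IEEEproof}
We may assume that $\E N(H)<\infty$ for all $H$. Put $x_H=H/(\E N(H)+K)$. By~\eqref{eq:two}, $\ell_1(x_H)\le o(1)$. So $\limsup x_H\le x^\circ$, which is the lower bound.

Under DSRT, start just after a deferral with none pending, and let $\tau$ be the time at which the backlog $d=1+F+R-N$ reaches zero. Stop the sum of the martingales~\eqref{eq:mart} at $\tau\wedge mx$. This gives
\[
0\le\E d(\tau\wedge mx)\le K+\ell_1(x)\,\E[\tau\wedge mx].
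\]
As $\ell_1(x)<0$, we obtain $\E\tau\le K/|\ell_1(x)|$. No job is dropped, and successive rearrivals are at least $x$ apart.
\end{IEEEproof}

\section{Concluding Remarks}

With exponential service, work conservation and unlimited patience, the search over all deferral policies reduces to the choice of one spacing. This depends on the operator acting only when the system is full. An operator who could summon a deferred job whenever a server became free would have a waiting room, and would lose no jobs when $\lambda<K\mu$.

For finite $\hat T$ or $\hat D$, Theorem~\ref{thm:main} brackets the optimal blocking probability but does not identify the optimal policy. Our proof also does not cover non-exponential service. There, full states differ in the ages of the jobs in service, and it would be interesting to know how much an operator can gain by observing those ages.

\begin{thebibliography}{99}
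\small
\bibitem{KN} A. Kagrecha and J. Nair, ``\,`Please come back later': Benefiting from deferrals in service systems,'' arXiv:1910.12894, 2019.
\bibitem{Benes} V. E. Bene\v{s}, ``On trunks with negative exponential holding times serving a renewal process,'' \emph{Bell Syst. Tech. J.}, vol.~38, 1959.
\bibitem{Hajek} B. Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol.~10, pp.~543--556, 1985.
\bibitem{AGH} E. Altman, B. Gaujal and A. Hordijk, ``Multimodularity, convexity, and optimization properties,'' \emph{Math. Oper. Res.}, vol.~25, pp.~324--347, 2000.
\bibitem{Goldberg} D. A. Goldberg, D. A. Katz-Rogozhnikov, Y. Lu, M. Sharma and M. S. Squillante, ``Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times,'' \emph{Math. Oper. Res.}, vol.~41, 2016.
\bibitem{Elcan} A. Elcan, ``Optimal customer return rate for an M/M/1 queueing system with retrials,'' \emph{Probab. Engrg. Inform. Sci.}, vol.~8, 1994.
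\bibitem{HH} R. Hassin and M. Haviv, ``On optimal and equilibrium retrial rates in a queueing system,'' \emph{Probab. Engrg. Inform. Sci.}, vol.~10, pp.~223--227, 1996.
\bibitem{CGK} E. G. Coffman, E. N. Gilbert and Y. A. Kogan, ``Redialing policies: Optimality and success probabilities,'' \emph{Probab. Engrg. Inform. Sci.}, vol.~13, 1999.
\bibitem{AJL} F. Avram, A. J. E. M. Janssen and J. S. H. van Leeuwaarden, ``Loss systems with slow retrials in the Halfin--Whitt regime,'' \emph{Adv. Appl. Probab.}, vol.~45, 2013.
\bibitem{JL} A. J. E. M. Janssen and J. S. H. van Leeuwaarden, ``Staffing many-server systems with admission control and retrials,'' arXiv:1302.3006, 2013.
\bibitem{Kuczura} A. Kuczura, ``Loss systems with mixed renewal and Poisson inputs,'' \emph{Oper. Res.}, vol.~21, 1973.
\bibitem{KO} K. R. Krishnan and T. J. Ott, ``State-dependent routing for telephone traffic: Theory and results,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1986.
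\bibitem{KM} S. Karlin and J. McGregor, ``Coincidence properties of birth and death processes,'' \emph{Pacific J. Math.}, vol.~9, 1959.
\bibitem{KR} S. Karlin and H. Rubin, ``The theory of decision procedures for distributions with monotone likelihood ratio,'' \emph{Ann. Math. Statist.}, vol.~27, 1956.
\bibitem{Topkis} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol.~26, 1978.
\bibitem{DM} A. Dvoretzky and Th. Motzkin, ``A problem of arrangements,'' \emph{Duke Math. J.}, vol.~14, 1947.
\bibitem{Jagerman} D. L. Jagerman, ``Some properties of the Erlang loss function,'' \emph{Bell Syst. Tech. J.}, vol.~53, 1974.
\end{thebibliography}

\end{document}
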